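\documentclass[aps,prl,onecolumn,notitlepage]{revtex4-1}
\usepackage{amsmath,amssymb}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Loss}{\mathcal{L}}
\newcommand{\En}{\mathcal{E}}
\newcommand{\Eth}{E_{\mathrm{th}}}

\begin{document}

\title{Depth, skip connections and the optimizability of wide networks\\ trained in a random subspace}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Does depth make a network easier to train when the number of parameters is held fixed? We study this question for fully connected networks with $H$ layers of centred rectified linear units, whose weights range over a sphere in a random $\Lambda$-dimensional subspace and whose width is at least $\Lambda^{14}$. The readout is random and frozen, the inputs are Gaussian, and the number of labels is proportional to $H\Lambda$. We let $\Lambda\to\infty$ and then $H\to\infty$. For the plain architecture, which reads out the last layer, we find the global minimum of every Lipschitz margin loss. It corresponds to storing $\frac H2\log_2\frac{\pi}{\pi-1}\approx0.276H$ bits per parameter. No gradient method with Lipschitz updates and a number of steps independent of $\Lambda$ can use this capacity: the loss stays at its untrained value. Skip connections to the output cannot lower the limiting global minimum. With suitable amplitudes, however, they allow a purpose-built method of the same class, with a number of steps depending on $H$, to attain it up to a factor $1-10^{-8}$ in the number of bits.
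\end{abstract}

\maketitle

A model with $\Lambda$ adjustable parameters can usually be fitted to about $\Lambda$ data points. The perceptron, for example, stores two random labels per weight \cite{Cover,Gardner}. Deep networks can in principle break this rule. Their VC dimension grows with depth at a fixed number of weights \cite{BHLM}, and $m$ well separated points can be memorised with roughly $\sqrt m$ parameters \cite{VYS}. The weights in these constructions are written down by hand, however, while memorisation guarantees for training from a random initialisation ask for at least as many parameters as labels \cite{Daniely,MZhong}. Can an optimiser reach the extra capacity that depth creates?

Becker, Zhang and Lee \cite{BZL} approached the role of depth through the energy landscape. They used the model of Choromanska \emph{et al.} \cite{Choro}, in which a network of depth $H$ is replaced by a pure spherical $H$-spin glass. From the number, spacing and width of its critical points they argued that depth improves optimizability at a fixed number of parameters, and they raised the problem of engineering the most optimizable architecture. This model and its extensions \cite{LW,BKMN} treat the gates of the network as independent of its weights and inputs, which is known to be unrealistic \cite{ChoroOpen}. Moreover, statistics of critical points do not say which loss an algorithm attains. For spin glasses that question has since been answered for Lipschitz algorithms \cite{Subag,AMS,HS}. A separate line of work finds that skip connections smooth the landscape \cite{LiVis}, and that they remove bad valleys when the output has as many trainable connections as there are samples \cite{NMH}.

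In this Letter we keep the true gates, fix the number of trainable parameters by training in a random subspace, and compare the global minimum with the loss that gradient methods attain when there are many more labels than parameters. The capacity of the network turns out to be proportional to its depth. In a plain network only a bounded number of bits per parameter is accessible to these methods. With graded skip connections to the output almost all of the capacity is accessible.

We consider a fully connected network with $H$ hidden layers, in which the input and each hidden layer have $n$ nodes. The trainable parameter is a unit vector $w\in\R^\Lambda$, and the weight matrices are $W_k(w)=\sum_{i=1}^\Lambda w_iB_{k,i}$. The $B_{k,i}$ are frozen $n\times n$ matrices with independent $\mathcal N(0,1/n)$ entries. This is a form of random subspace training \cite{LiSub}, and it takes the place of the weight redundancy and the spherical constraint of Ref.~\cite{Choro}. An input $X$ is propagated by
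\begin{equation}
z_0=X,\qquad h_k=W_k(w)z_{k-1},\qquad z_k=\theta(h_k),\qquad Y(X,w)=\frac1{\sqrt n}\sum_{k=1}^Ha_k\,v_k\cdot z_k .
\label{net}
\end{equation}
The readout vectors $v_k$ are frozen independent standard Gaussians. The amplitudes $a_k$ are deterministic and satisfy $\sum_ka_k^2=1$, so that all architectures have the same output scale. The \emph{plain} network has $a_H=1$, and any other nonzero $a_k$ is a skip connection. The activation is the ReLU, centred and scaled to unit variance:
\begin{equation}
\theta(x)=\frac{\sqrt{2\pi}\max(x,0)-1}{\sqrt{\pi-1}},\qquad \chi:=\int\theta'(x)^2\,d\gamma(x)=\frac{\pi}{\pi-1}.
\end{equation}
Here $\gamma$ is the standard normal law. The constant $\chi$ is familiar from gradient growth under batch normalisation \cite{Yang}.

The data are $m=\lfloor\beta H\Lambda\rfloor$ independent standard Gaussian inputs $X_s$ with labels $y_s=\pm1$, all independent of the network. The labels are otherwise arbitrary, and may be random. The margins $f_s(w)=y_sY(X_s,w)$ form a vector $f(w)\in\R^m$, and the loss is
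\[
\Loss(w)=\frac1m\sum_{s=1}^m\ell\big(f_s(w)\big).
\]
Throughout, $H$, $\beta$ and the amplitudes are fixed while $\Lambda\to\infty$ with $n\ge\Lambda^{14}$. ``With high probability'' (w.h.p.) and $o(\cdot)$ refer to this limit, and error terms are understood in probability. Constants $C$ do not depend on $\Lambda$ or $n$.

A \emph{first-order method} runs for $K$ rounds. In round $t$ it chooses a unit vector $w_t\in\R^\Lambda$ and sample weights $r_t\in\R^m$ with $|r_t|\le1$. It receives the result of one forward and one backward pass,
\begin{equation}
o_t=\Lambda^{-1/2}\Big(f(w_t),\ (I-w_tw_t^T)\sum_sr_{t,s}\nabla f_s(w_t)\Big),
\label{reply}
\end{equation}
where gradients are computed by backpropagation with $\theta'(0)=0$. The pair $(w_t,r_t)$ is a function of $o_1,\dots,o_{t-1}$ and of a random seed independent of the $v_k$. This function must be Lipschitz in the replies on bounded sets. Neither $K$ nor the Lipschitz constants may depend on $\Lambda$, $n$ or the seed, but they may depend on $H$, $\beta$ and $\ell$ in any way. The output is $w_K$. Gradient descent on a smooth Lipschitz loss belongs to this class, with or without momentum, injected noise, or mini-batches of size proportional to $m$.

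Write $D(\nu)$ for the relative entropy of a probability law $\nu$ on $\R$ with respect to $\gamma$, and define
\begin{equation}
\En(R)=\inf\Big\{\int\ell\,d\nu:\ D(\nu)\le R\Big\}.
\end{equation}
For Lipschitz $\ell$ this function is finite and convex, hence continuous on $(0,\infty)$. The value $\En(0)=\int\ell\,d\gamma$ is the loss of an untrained network.

\medskip
\textbf{Theorem.} \emph{Let $\ell$ be $1$-Lipschitz, let $\beta,\eta>0$, and put $R=\log\chi/(2\beta)$. For all sufficiently large $H$ the following hold.}

\emph{(i) For every choice of amplitudes, $\min_w\Loss(w)\ge\En(R)-\eta$ w.h.p. For the plain network, also $\min_w\Loss(w)\le\En(R)+\eta$ w.h.p.}

\emph{(ii) On the plain network, every first-order method satisfies $|\Loss(w_K)-\En(0)|\le C_0/\sqrt{\beta H}$ w.h.p. Here $C_0$ is an absolute constant, and this part holds for every $H\ge1$.}

\emph{(iii) There are amplitudes and a first-order method, depending on $\ell,\beta,\eta,H$, for which $\Loss(w_K)\le\En\big((1-10^{-8})R\big)+\eta$ w.h.p.}
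\medskip

The loss of Ref.~\cite{BZL} is $\ell(x)=-x$ up to a constant, for which $\En(R)=-\sqrt{2R}$. The classification error $\ell=1_{\{x\le0\}}$ is also covered in the limit of large $H$. It lies between two Lipschitz functions that differ only on a short interval $U$, and $\nu(U)\le(R+\log2)/\log(1/\gamma(U))$ whenever $D(\nu)\le R$. In this case $\En(R)=0$ for $R\ge\log2$. For smaller $R$, it is the number in $(0,\frac12]$ whose binary entropy is $\log2-R$. The critical load is therefore
\begin{equation}
\frac{m}{\Lambda}=\frac H2\log_2\frac\pi{\pi-1}=0.2764\ldots\times H .
\end{equation}
With $0.276H$ labels per parameter and $H$ large, the plain network has parameters that classify $99\%$ of the data correctly, but every first-order method stays below $51\%$. With suitable skip connections a first-order method reaches $99\%$.

\medskip
\emph{Covariance of the landscape}: We begin with a uniform version, including gradients, of the usual kernel recursion for wide networks \cite{Poole,DFS}. For standard normal variables $g,g'$ with correlation $c$,
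\[
\kappa(c):=\E\,\theta(g)\theta(g')=\frac{\sqrt{1-c^2}+c(\pi-\arccos c)-1}{\pi-1}.
\]
The Taylor coefficients of $\kappa$ are the squared Hermite coefficients of $\theta$. They form a probability law on $\{1,2,\dots\}$ with mean $\kappa'(1)=\chi$. Put
\begin{equation}
\xi_0=1,\qquad\xi_k(q)=\kappa\big(q\,\xi_{k-1}(q)\big),\qquad\xi=\sum_ka_k^2\xi_k .
\end{equation}
As for other compositional kernels \cite{LT}, there is a branching interpretation. If $Z_k$ is the Galton--Watson process with offspring generating function $\kappa$ and $Z_0=1$, then $\xi_k(q)=\E q^{S_k}$ with $S_k=Z_1+\dots+Z_k$, and $\E S_k\le\pi\chi^k$. Thus $\xi(q)=\E q^S$ for a random degree $S\ge1$ with $\E S\le\pi\chi^H$. A linear activation would give $S_k=k$, and the plain network would then have the pure $H$-spin covariance of Refs.~\cite{Choro,BZL}.

Let $\Psi(x)=\bigoplus_p\PP(S=p)^{1/2}x^{\otimes p}$, so that $\Psi(x)\cdot\Psi(x')=\xi(x\cdot x')$. For $|x|\le1$ and $|r|\le1$ define a linear map on $\R^m\oplus\R^\Lambda$ by
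\begin{equation}
A_\infty(x,r)(\rho,u)=\rho\otimes\Psi(x)+r\otimes\partial_{u'}\Psi(x),\qquad u'=u-(u\cdot x)x .
\end{equation}
Define $A_P$ in the same way with $\min(S,P)$ in place of $S$. Since
\[
|\partial_{u'}x^{\otimes p}|^2=p|x|^{2p-2}|u'|^2+p(p-1)|x|^{2p-4}(x\cdot u')^2\le2p|u|^2,
\]
the unweighted summand of degree $p$ has norm at most $C\sqrt p$. It is also $Cp^2$-Lipschitz in $(x,r)$. Hence, for all $P\le\infty$ and in operator norm,
\begin{equation}
\|A_P\|\le C,\qquad\|A_P(x,r)-A_P(x',r')\|\le\omega(|x-x'|+|r-r'|),\qquad\omega(t)^2=C\,\E\min(S,S^4t^2).
\label{modulus}
\end{equation}
The modulus $\omega$ does not depend on $P$ or $\Lambda$, and $\omega(t)\to0$ as $t\to0$. We call the matrices $A(w,r)^TA(w',r')$, for unit vectors $w,w'$, the \emph{Gram blocks} of $A$. Those of $A_P$ and $A_\infty$ differ by at most $C\,\E[S;S>P]$.

For finite $P$, let $T$ be a standard Gaussian vector in the target space of $A_P$. Define $F(x)\in\R^m$ by $\rho\cdot F(x)=T\cdot(\rho\otimes\Psi(x))$, with the truncated $\Psi$. The components of $F$ are $m$ independent mixed spherical spin glasses, and $\Lambda^{-1/2}A_P(w,r)^TT$ is the reply \eqref{reply} with $F$ in place of $f$. Likewise, given the data and the $B_{k,i}$, the reply of the network is $\Lambda^{-1/2}A_{\rm net}(w,r)^Tv$ for a linear map $A_{\rm net}(w,r)$, where $v=(v_1,\dots,v_H)$.

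\medskip
\textbf{Lemma 1.} \emph{The Gram blocks of $A_{\rm net}$ and $A_\infty$ differ by $o(1)$ in operator norm, uniformly in $w,r,w',r'$.}
\medskip

\emph{Proof}: Write $|z|_n=|z|/\sqrt n$ and $\delta=(\Lambda\log n/n)^{1/2}$, and let $z_k^s(w)$, $h_k^s(w)$ be the vectors \eqref{net} for the input $X_s$. A net argument gives $\|W_k(u)\|\le C|u|$ for all $u$, w.h.p. Hence $z_k^s$ and $h_k^s$ are bounded and $C$-Lipschitz in $w$ for the norm $|\cdot|_n$. We claim that w.h.p., for all $w,w',s,t,k$,
\begin{align}
\big|n^{-1}z_k^s(w)\cdot z_k^t(w')-1_{\{s=t\}}\xi_k(w\cdot w')\big|&\le C\delta,\label{c0}\\
\big|\big(2|h_k^s(w')-h_k^s(w)|-|h_k^s(w)|\big)_+\big|_n^2&\le C(|w-w'|^3+\delta).\label{kink}
\end{align}
The inner absolute values and the positive part in \eqref{kink} act coordinatewise.

Equation \eqref{c0} holds for $k=0$. Suppose it holds for $k-1$, condition on the earlier layers, and fix $w,w',s,t$. The coordinates of $(h_k^s(w),h_k^t(w'))$ are i.i.d.\ centred Gaussian pairs $(h,h')$. Their variances are $1+O(\delta)$, and their covariance is $1_{\{s=t\}}q\,\xi_{k-1}(q)+O(\delta)$ with $q=w\cdot w'$. By homogeneity of the ReLU and boundedness of $\kappa'$, the mean $\E\theta(h)\theta(h')$ is Lipschitz in these three numbers. It therefore equals $1_{\{s=t\}}\xi_k(q)+O(\delta)$.

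For $s=t$, the variable $\Delta=h'-h$ has standard deviation $\sigma\le C|w-w'|$. Write $\Delta=ch+\Delta'$ with $\Delta'$ independent of $h$. If $\sigma$ is small then $|c|\le\frac14$, and $|h|\le2|\Delta|$ forces $|h|\le4|\Delta'|$ and $|\Delta|\le2|\Delta'|$. Thus $\E(2|\Delta|-|h|)_+^2\le C\sigma^3$, and this bound is trivial if $\sigma$ is not small. By Bernstein's inequality, each of the two empirical averages is within $C\delta$ of its mean except with probability $n^{-10\Lambda}$. A union bound over $s,t$ and over pairs from a $1/n$-net of the sphere, followed by the Lipschitz bounds, proves \eqref{c0} and \eqref{kink}.

Backpropagation computes the transpose of the linear map $u\mapsto\dot z_k[u]$ defined by $\dot z_0=0$ and
\[
\dot z_k[u]=\theta'(h_k)\odot\big(W_k(u)z_{k-1}+W_k(w)\dot z_{k-1}[u]\big).
\]
It satisfies $|\dot z_k[u]|_n\le C|u|$. The remainder $\theta(h+\Delta)-\theta(h)-\theta'(h)\Delta$ vanishes unless $|h|\le|\Delta|$, so its absolute value is at most $C(2|\Delta|-|h|)_+$. Induction on $k$ and \eqref{kink} give
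\[
\big|z_k(w')-z_k(w)-\dot z_k[w'-w]\big|_n\le C\big(|w-w'|^{3/2}+\delta^{1/2}\big).
\]
Take a unit vector $u\perp w$ and $w'=w\cos\tau+u\sin\tau$ with $\tau=\delta^{1/3}$. Then $\dot z_k[u]$ is within $C\delta^{1/6}$ of the difference quotient $(z_k(w')-z_k(w))/\tau$. Similarly, $\partial_u\Psi(w)$ is within $C\omega(\tau)$ of the corresponding quotient of $\Psi$.

Now evaluate a Gram block on two unit vectors and replace every derivative by its quotient. For $A_\infty$ this costs $C\omega(\tau)$. For $A_{\rm net}$, this replacement and the use of \eqref{c0} cost $C(\delta^{1/6}+\delta/\tau^2)$ for each pair $(s,t)$. The coefficient vectors have $\ell^1$ norm at most $\sqrt m$, so the total error is at most $C(m\delta^{1/6}+\omega(\tau))$. It tends to zero because $n\ge\Lambda^{14}$. \hfill$\square$

\medskip
From now on we condition on the data and the $B_{k,i}$, and assume the conclusion of Lemma 1. The next two lemmas show that a first-order method behaves in nearly the same way on the network and on the spin glasses.

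\medskip
\textbf{Lemma 2.} \emph{Let $T$ be a standard Gaussian vector and $o_t=\Lambda^{-1/2}A_{(t)}^TT$ for $t\le K$. Suppose each linear map $A_{(t)}$ on $\R^m\oplus\R^\Lambda$ is determined by an independent seed and $o_1,\dots,o_{t-1}$. Then w.h.p.\ $|o_t|\le C\|A_{(t)}\|$ and $|o_t-o_j|\le C\|A_{(t)}-A_{(j)}\|$ for all $t,j$, where $C=2\sqrt{K(1+\beta H)}$.}
\medskip

\emph{Proof}: Apply the Gram--Schmidt procedure to the ranges of $A_{(1)},A_{(2)},\dots$ in order. It produces at most $K(m+\Lambda)$ vectors, each determined by the seed and the coordinates of $T$ along the previous ones. These coordinates are therefore independent standard normals. So w.h.p.\ the projection of $T$ onto the sum of the ranges has norm at most $C\sqrt\Lambda$. \hfill$\square$

\medskip
\textbf{Lemma 3.} \emph{Fix a first-order method and $\eta>0$. For every sufficiently large $P$, its runs on $f$ and on $F$ can be coupled so that their final losses differ by at most $\eta$ w.h.p.}
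\medskip

\emph{Proof}: Let $\epsilon$ bound the difference between the Gram blocks of $A_{\rm net}$ and $A_P$. By Lemma 1 it can be made arbitrarily small by taking $P$ and $\Lambda$ large. Then $A_{\rm net}$ satisfies \eqref{modulus} with $\omega+2\sqrt\epsilon$ in place of $\omega$.

In each model consider a second run, in which independent $\mathcal N(0,\sigma^2I/\Lambda)$ noise is added to every reply. Apply Lemma 2 to the $2K$ queries of the noisy and noiseless runs together. W.h.p.\ all replies are bounded, and the largest discrepancy $d_t$ between the two runs in the first $t$ replies obeys $d_t\le C(\omega(Cd_{t-1})+\sqrt\epsilon+\sigma)$. Hence $d_K\to0$ as $\sigma,\epsilon\to0$.

It remains to couple the two noisy runs for fixed $\sigma$. Let $\mathsf G$ be the block matrix of the Gram blocks of the queries. Given the earlier replies $o_<$, the reply in round $t$ is Gaussian, with mean and covariance
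\[
\mathsf G_{t<}(\mathsf G_{<<}+\sigma^2)^{-1}o_<,\qquad\Lambda^{-1}\big[\mathsf G_{tt}+\sigma^2-\mathsf G_{t<}(\mathsf G_{<<}+\sigma^2)^{-1}\mathsf G_{<t}\big].
\]
The matrix multiplying $o_<$ and the matrix in square brackets are Lipschitz functions of $\mathsf G$ in operator norm. Also, $\|U^{1/2}-V^{1/2}\|\le\|U-V\|^{1/2}$ for positive matrices. Generate the two replies from the same standard Gaussian vector. W.h.p.\ their discrepancies then obey $d_t\le C_\sigma\big(d_{t-1}+(\epsilon+\omega(Cd_{t-1}))^{1/2}\big)$, so $d_K\to0$ as $\epsilon\to0$. The final loss is a Lipschitz function of $o_K$. Choosing first $\sigma$ and then $\epsilon$ completes the proof. \hfill$\square$

\medskip
\emph{Length scales of the landscape}: Layer $k$ decorrelates when the parameters move a distance of order $\chi^{-k/2}$. To state this precisely, define
\begin{equation}
\Eth(\xi)=\sqrt{\xi'(0)}+\int_0^1\sqrt{\xi''(q)}\,dq,\qquad\epsilon_0=5\times10^{-9}.
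\end{equation}
When $\xi'(0)=0$, $\Eth$ is the algorithmic threshold of a single spherical spin glass \cite{Subag,HS}.

\medskip
\textbf{Lemma 4.} \emph{There are absolute constants $C,c_0,k_*>0$ such that, for all $k\ge1$ and $0<s\le1$,}
\begin{equation}
1-\pi s\chi^k\le\xi_k(1-s)\le C(s\chi^k)^{-c_0},\qquad\Eth(\xi_k)\le C,
\label{scale}
\end{equation}
\emph{and}
\begin{equation}
\liminf_{s\to0}\sum_{k:\,|k-\log_\chi(1/s)|\le k_*}s^2\xi_k''(1-s)\ \ge\ \frac{1-\epsilon_0}{\log\chi}.
\label{flat}
\end{equation}

\emph{Proof}: The lower bound in \eqref{scale} follows from $\E S_k\le\pi\chi^k$. Since $S_k\ge Z_k$, the function $\xi_k$ is bounded on $[0,1]$ by the $k$-th iterate of $\kappa$. We have $1-\kappa(1-u)=\chi u(1-O(\sqrt u))$. So the distance from $1$ of the $j$-th iterate of $1-s$ stays within a constant factor of $s\chi^j$ until it exceeds a small constant $u_*$. This takes at most $\log_\chi(1/s)+C$ steps. By convexity, every later step multiplies the iterate by at most $\kappa(1-u_*)/(1-u_*)<1$. This proves the upper bound.

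It follows that $\PP(S_k\le p)\le4\xi_k(1-1/p)\le C(p/\chi^k)^{c_0}$ for $p\ge2$, while $\PP(S_k\ge p)\le\pi\chi^k/p$. The degrees in $[p,2p)$ contribute at most $4p^2q^{p-2}\,\PP(p\le S_k<2p)$ to $\xi_k''(q)$. Subadditivity of the square root gives
\[
\Eth(\xi_k)\le1+4\sum_{j\ge1}\PP(2^j\le S_k<2^{j+1})^{1/2}\le C .
\]

The nonnegative martingale $Z_k/\chi^k$ converges, so $S_k/\chi^k$ converges almost surely to a finite limit $W$. The lower tail bound shows that $W>0$ almost surely. Write $s=e^t\chi^{-k_0}$ with $k_0$ an integer and $0\le t<\log\chi$. Along any sequence $s\to0$ with $t\to t_*$, Fatou's lemma gives, for each integer $j$,
\[
\liminf s^2\xi_{k_0+j}''(1-s)\ge\E\,g(t_*+j\log\chi+\log W),\qquad g(x)=e^{2x-e^x}.
\]
The Fourier transform of $g$ is $\Gamma(2-iy)$, and $|\Gamma(2+iy)|^2=(1+y^2)\pi y/\sinh\pi y$. Put $y_0=2\pi/\log\chi=16.397\ldots$, for which $|\Gamma(2+iy_0)|<1.2\times10^{-9}$. Poisson summation gives, for every $x$,
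\[
\log\chi\sum_{j\in\mathbb Z}g(x+j\log\chi)\ge1-2\sum_{j\ge1}|\Gamma(2+ijy_0)|\ge1-3\times10^{-9}.
\]
The expected partial sums are continuous in $t_*$ and increase with the number of terms. By compactness, one of them exceeds $(1-\epsilon_0)/\log\chi$ for all $t_*\in[0,\log\chi]$. This proves \eqref{flat}. \hfill$\square$

\medskip
The plain network thus has a single, exponentially short length scale. With equal amplitudes, in contrast, $\xi(1-s)\approx\log(1/s)/(H\log\chi)$ for $\chi^{-H}<s<1$, and the landscape is a logarithmically correlated potential of the kind studied in Ref.~\cite{FB}. The tiny constant $\epsilon_0$ appears because layers are discrete. It is an instance of the near-constancy phenomenon of branching processes \cite{BB}.

\medskip
\emph{Depth of the global minimum}: The sphere contains about $\chi^{H\Lambda/2}\approx e^{mR}$ cells of the smallest length scale. Part (i) says that no architecture beats one independent trial per cell, and that the plain network does this well.

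\emph{Proof of (i)}: Write $f(w)=\Phi(w)^Tv$. By Lemma 1, $\Phi(w)^T\Phi(w')=\xi(w\cdot w')I+o(1)$ uniformly. Along a great circle with unit tangent $u$, the derivative of $\Phi(w)r$ equals $A_{\rm net}(w,r)(0,u)$ almost everywhere. For $|r|\le1$ its squared norm is at most $\pi\chi^H+o(1)$. Hence $\Phi$ is Lipschitz in operator norm with constant $\lambda=3\chi^{H/2}$. The vector $g(w)=(\Phi(w)^T\Phi(w))^{-1/2}f(w)$ is standard Gaussian. On any fixed set of $e^{O(m)}$ points we have $\max|g|=O(\sqrt m)$, so $\max|f-g|=o(\sqrt m)$. On such a set we may replace $\Loss(w)$ by $\bar\ell(g(w))$, where $\bar\ell(x)=m^{-1}\sum_s\ell(x_s)$. Fix a small $\epsilon>0$.

For the lower bound take an $\epsilon/\lambda$-net of the sphere. For large $H$ it has at most $(3\lambda/\epsilon)^\Lambda\le e^{m(R+\epsilon)}$ points. The set $U=\{\bar\ell<\En(R+2\epsilon)\}$ has Gaussian measure at most $e^{-m(R+2\epsilon)}$. Indeed, if it has positive measure, let $\nu$ be the one-coordinate marginal of $\gamma^{\otimes m}$ conditioned on $U$. Then $\int\ell\,d\nu<\En(R+2\epsilon)$, so $-\log\gamma^{\otimes m}(U)\ge mD(\nu)\ge m(R+2\epsilon)$. Thus w.h.p.\ no net point has $g(w)\in U$.

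Around a net point $w_0$ consider the Gaussian process $r\cdot(f(w)-f(w_0))$, indexed by $|r|\le1$ and $|w-w_0|\le\epsilon/\lambda$. Its variance is at most $\epsilon^2$, and its increments have standard deviation at most $\epsilon|r-r'|+\lambda|w-w'|$. By the Sudakov--Fernique inequality \cite{Vershynin}, its expected supremum is at most $\sqrt2\epsilon(\sqrt m+\sqrt\Lambda)\le3\epsilon\sqrt m$. Gaussian concentration and a union bound over the net now give, w.h.p.,
\[
\min_w\Loss(w)\ge\En(R+2\epsilon)-\epsilon\big(3+\sqrt{2R+4\epsilon}\big)-o(1).
\]

For the upper bound let $\xi=\xi_H$. By \eqref{scale} there is $C_\epsilon$, independent of $H$, such that $s=C_\epsilon\chi^{-H}$ gives $\xi(1-s)\le\epsilon/2$. Take a maximal set of unit vectors with pairwise overlaps $|w\cdot w'|\le1-s$. A double cap $\{|w\cdot e|\ge1-s\}$ has normalised measure at most $(2s)^{(\Lambda-1)/2}$, so for large $H$ the set has $N\ge e^{m(R-\epsilon)}$ points. For two distinct points, the cross-covariance of $g(w)$ and $g(w')$ has norm at most $\epsilon$.

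Let $U'=\{\bar\ell\le\En(R-2\epsilon)+\epsilon\}$ and $p=\gamma^{\otimes m}(U')$. The lower bound in Cram\'er's theorem gives $p\ge e^{-m(R-\epsilon)}$ for large $m$, so $Np\ge1$. Gaussian hypercontractivity \cite{Nelson} states that $\E\phi(g)\psi(g')\le\|\phi\|_{1+\epsilon}\|\psi\|_{1+\epsilon}$ for jointly Gaussian standard vectors whose cross-covariance has norm at most $\epsilon$. Hence two distinct points both land in $U'$ with probability at most $p^{2-2\epsilon}$. By the second moment inequality, some point lands in $U'$ with probability at least
\[
\big((Np)^{-1}+p^{-2\epsilon}\big)^{-1}\ge\tfrac12e^{-2\epsilon Rm}.
\]
The minimum of $\bar\ell(g(w))$ over the set is an $m^{-1/2}$-Lipschitz function of $v$. By Gaussian concentration it is therefore at most $\En(R-2\epsilon)+\epsilon+2\sqrt{\epsilon R}+o(1)$ w.h.p. Both bounds follow on taking $\epsilon$ small. \hfill$\square$

\medskip
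\emph{Reach of gradient methods}: We next show that a first-order method cannot move the margins further than $\Eth\sqrt\Lambda$ from a Gaussian sample, however it reweights the data. For the linear loss this is the type of bound proved for Lipschitz algorithms by Huang and Sellke \cite{HS}. Our proof uses Gaussian conditioning in the manner of Bolthausen \cite{Bolthausen}.

\medskip
\textbf{Proposition 1.} \emph{For any amplitudes, any $1$-Lipschitz $\ell$ and any first-order method,}
\[
|\Loss(w_K)-\En(0)|\le\Eth(\xi)/\sqrt{\beta H}+o(1).
\]

Together with \eqref{scale}, this proves part (ii).

\emph{Proof}: As $P\to\infty$, the truncated $\xi''$ converges in $L^1[0,1]$, so $\Eth$ converges too. By Lemma 3 it suffices to treat $F$ for a fixed $P$, and in this proof $\xi$ and $\Psi$ denote the truncated objects.

We reveal $T$ in stages. Stage $k$ begins by choosing, from what has been revealed and the seed, the next members $e_k\in\R^\Lambda$ and $\rho_k\in\R^m$ of two orthonormal sequences. Let $V_k$ be the span of $e_1,\dots,e_k$, let $\Pi_k^\perp$ project onto $V_k^\perp$, and let $\Omega_k$ project onto the span of $\rho_1,\dots,\rho_k$. We then reveal $T$ on the span of two kinds of tensors $\rho\otimes u_1\otimes\dots\otimes u_p$:
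\begin{itemize}
\item those with every $u_i\in V_k$ and $\rho$ arbitrary;
\item those with $\rho=\Omega_k\rho$, exactly one $u_i\in V_k^\perp$, and the others in $V_k$.
\end{itemize}
These subspaces increase with $k$, and each is chosen before it is revealed. So, given the information $\mathcal F_k$ available after stage $k$, the rest of $T$ is still standard Gaussian. To follow a first-order method, choose $e_k$ and $\rho_k$ by Gram--Schmidt from its $k$-th query, using a fixed rule when the query lies in the previous span. The $k$-th reply is then $\mathcal F_k$-measurable.

Fix deterministic unit vectors $c,d\in\R^K$, and put $x_k=\sum_{i\le k}c_ie_i$, $q_k=|x_k|^2$ and $\hat r_k=\sum_{i\le k}d_i\rho_i$. Every term of $\Psi(x_k)-\Psi(x_{k-1})$ contains $e_k$. Its squared norm is $\xi(q_k)-\xi(q_{k-1})$. The terms containing $e_k$ exactly once sum to $c_k\partial_{e_k}\Psi(x_{k-1})$, of squared norm $c_k^2\xi'(q_{k-1})$. Therefore
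\begin{equation}
F(x_k)-F(x_{k-1})=c_k\,\Omega_{k-1}\partial_{e_k}F(x_{k-1})+\zeta_k ,
\label{step}
\end{equation}
where, given $\mathcal F_{k-1}$, the vector $\zeta_k$ is centred Gaussian with covariance $(\xi(q_k)-\xi(q_{k-1}))I-c_k^2\xi'(q_{k-1})\Omega_{k-1}$. Adding auxiliary Gaussian noise in at most $K$ dimensions removes the last term. Hence, up to errors of norm $O(1)$, the $\zeta_k$ are independent with laws $\mathcal N(0,(\xi(q_k)-\xi(q_{k-1}))I)$. Summing \eqref{step}, $F(x_K)$ is within $O(1)$ of a standard Gaussian vector plus the drift
\[
\Delta=\sum_kc_k\,\Omega_{k-1}\partial_{e_k}F(x_{k-1}).
\]

To bound the drift, set $G_k=\Lambda^{-1/2}\Pi_k^\perp\nabla(\hat r_k\cdot F)(x_k)$ and $\phi_k=G_{k-1}\cdot e_k$, so that $\hat r_K\cdot\Delta=\sqrt\Lambda\sum_kc_k\phi_k$. For $u\in V_k^\perp$, the part of $\hat r_k\otimes\partial_u\Psi(x_k)$ revealed by stage $k-1$ is $\hat r_{k-1}\otimes\partial_u\Psi(x_{k-1})$. So, given $\mathcal F_{k-1}$, the vector $G_k-\Pi_k^\perp G_{k-1}$ is centred Gaussian with covariance
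\[
\Lambda^{-1}\big(|\hat r_k|^2\xi'(q_k)-|\hat r_{k-1}|^2\xi'(q_{k-1})\big)\Pi_k^\perp .
\]
By induction, $|G_k|^2=|\hat r_k|^2\xi'(q_k)-\sum_{i\le k}\phi_i^2+o(1)$. Since $\phi_k^2\le|G_{k-1}|^2$, we obtain
\begin{equation}
\sum_{i\le k}\phi_i^2\le\xi'(q_{k-1})+o(1)\qquad(k\le K).
\label{budget}
\end{equation}
Let $\lambda(q)=\epsilon+\sqrt{\xi'(0)}+\sqrt{\xi''(q)}$, which is positive and nondecreasing. Summation by parts and \eqref{budget} give
\begin{align*}
2\sum_kc_k\phi_k&\le\sum_k\lambda(q_{k-1})c_k^2+\sum_k\frac{\phi_k^2}{\lambda(q_{k-1})}\\
&\le\int_0^1\lambda\,dq+\frac{\xi'(0)}{\lambda(0)}+\int_0^1\frac{\xi''}{\lambda}\,dq+o(1)\le2\Eth(\xi)+\epsilon+o(1).
\end{align*}
The drift lies in the span of $\rho_1,\dots,\rho_K$. Letting $d$ range over a fine finite net and $\epsilon\to0$ shows that $|\Delta|\le(\Eth(\xi)+o(1))\sqrt\Lambda$. By the law of large numbers, the loss at $x_K$ is within $\Eth(\xi)\sqrt{\Lambda/m}+o(1)$ of $\En(0)$.

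This holds simultaneously for all $c$ in a fixed finite $\epsilon$-net. The output $w_K$ is a unit vector in $V_K$, so it is within $\epsilon$ of one of the corresponding points $x_K$. That point is determined by the seed and the replies, and can be treated as one more query. Lemma 2 shows that the two losses differ by at most $C\omega(\epsilon)$, and $\epsilon$ is arbitrary. \hfill$\square$

\medskip
\emph{Steering the margins}: Conversely, a drift of size $\sqrt{\xi''}\,dq$ is available at every squared radius $q$, and it can be shared among the samples as we please. We move outwards from the centre of the sphere by orthogonal increments, following Refs.~\cite{Subag,AMS}. Related schemes solve random systems of equations \cite{MS} and control the empirical law of linear projections \cite{MZhou}.

Let $0=Q_0<\dots<Q_J<1$, let $b_0,\dots,b_{J-1}$ be bounded Lipschitz functions, and let $g_0,\dots,g_J$ be independent standard normals. Define $M_0=0$ and
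\begin{equation}
M_{j+1}=M_j+b_j(M_j)+\sqrt{\xi(Q_{j+1})-\xi(Q_j)}\;g_j,\qquad M_*=M_J+\sqrt{1-\xi(Q_J)}\;g_J .
\label{chain}
\end{equation}

\textbf{Proposition 2.} \emph{Let $\ell$ be $1$-Lipschitz, and suppose that for every $j<J$}
\begin{equation}
\beta H\,\E\,b_j(M_j)^2<\Big(\int_{Q_j}^{Q_{j+1}}\sqrt{\xi''(q)}\,dq\Big)^2 .
\label{afford}
\end{equation}
\emph{Then for every $\eta>0$ some first-order method satisfies $\Loss(w_K)\le\E\,\ell(M_*)+\eta$ w.h.p.}
\medskip

\emph{Proof}: We first describe a procedure that queries $F$ inside the ball, and then turn it into a first-order method. No parameter of the procedure will depend on $P$.

Reserve $L$ coordinate vectors $u_1,\dots,u_L$, with $L$ fixed later, and work in their orthogonal complement. Choose $Q_j'\in[Q_j,Q_{j+1})$ so that
\[
\int_{Q_j}^{Q_j'}\sqrt{\xi''}\,dq=\big(\beta H\,\E\,b_j(M_j)^2\big)^{1/2}.
\]
Form a grid $(q_k)$ by dividing $[Q_j,Q_j']$ into $N$ equal steps (none if $Q_j'=Q_j$) and taking $[Q_j',Q_{j+1}]$ as one more step. These steps make up block $j$. Set $x_0=0$ and $x_{k+1}=x_k+\sqrt{q_{k+1}-q_k}\,e_{k+1}$. In the first and last step of a block, $e_{k+1}$ is a fresh uniformly random unit vector in $V_k^\perp$. For the other steps, let $x$ be the point at which the block starts, and let $r$ be the unit vector in the direction of $b_j(F(x))$, with $b_j$ applied coordinatewise. Put
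\begin{equation}
e_{k+1}=\frac{\Gamma_k(r)}{|\Gamma_k(r)|},\qquad\Gamma_k(\rho)=\Lambda^{-1/2}\,\Pi_k^\perp\big[\nabla(\rho\cdot F)(x_k)-\nabla(\rho\cdot F)(x_{k-1})\big].
\label{rule}
\end{equation}
From the final point $x$, output $x+\sqrt{1-|x|^2}\,u_1$.

We analyse this with the staged revelation above, applied in the complement of the reserved directions. The vector $r$ is included in the span of the $\rho_i$ at the first step of its block. Write $\xi_{(P)}$ for the truncated covariance. The tensors defining $\Gamma_k$ have at least two factors outside $V_{k-1}$. So, given $\mathcal F_{k-1}$, the vectors $\Gamma_k(\rho_i)$ with $i\le k$ are independent centred Gaussians with covariance $\sigma_k^2\Pi_k^\perp/\Lambda$, where $\sigma_k^2=\xi_{(P)}'(q_k)-\xi_{(P)}'(q_{k-1})$. They are also conditionally independent of the vectors $\Pi_k^\perp\nabla(\rho_i\cdot F)(x_{k-1})$, which have norm $O(\sqrt\Lambda)$ by Lemma 2. For a step \eqref{rule} it follows that $\rho_i\cdot\partial_{e_{k+1}}F(x_k)=\sqrt\Lambda\,(\sigma_k\,\rho_i\cdot r+o(1))$, that is,
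\[
\Omega_k\partial_{e_{k+1}}F(x_k)=\sqrt\Lambda\,\sigma_k\,r+o(\sqrt\Lambda).
\]
For a random step the left side is $O(1)$. By \eqref{step}, block $j$ therefore adds to $F$ independent isotropic Gaussian noise of variance $\xi_{(P)}(Q_{j+1})-\xi_{(P)}(Q_j)$ and the drift
\[
\sqrt\Lambda\;r\sum_k\sigma_k\sqrt{q_{k+1}-q_k}+o(\sqrt\Lambda),
\]
where the sum is over its steps of type \eqref{rule}. The final move along $u_1$ involves only unused entries of $T$, and adds independent noise of variance $1-\xi_{(P)}(Q_J)$.

By induction on $j$, the margins at the end of each block are within $o(\sqrt\Lambda)$ of a vector with i.i.d.\ coordinates. As $P\to\infty$ and then $N\to\infty$, the sum above tends to $(\beta H\,\E b_j(M_j)^2)^{1/2}$. The drift then becomes $b_j(F(x))$, and the law of a coordinate tends to that of $M_{j+1}$ in quadratic Wasserstein distance. We fix $N$ so that, for all large $P$ and every fixed $L$, the final loss is at most $\E\ell(M_*)+\eta/3$ w.h.p.

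Next write each projection as $I-\sum_ie_ie_i^T$, and replace each normalisation $y/|y|$ by $y/\max(|y|,c)$. Here $y$ is $\Gamma_k(r)$, or $b_j(F(x))/\sqrt m$, or the projection of a random unit vector. Also retract each $x_k$ onto the ball of radius $\sqrt{Q_J}$. For a small $c>0$, independent of $L$ and of large $P$, these changes have no effect w.h.p. They make all updates Lipschitz on bounded sets.

Finally, replace each query $(x,r)$ by the average of the replies to the $L$ queries $(w^i,r)$, where
\[
w^i=x+\sqrt{1-|x|^2}\,u_i ,
\]
and discard gradient components along the reserved directions. The $w^i$ are unit vectors and are Lipschitz in $x$, so the result is a first-order method. On arguments $(\rho,u)$ with $u$ orthogonal to the reserved directions, $A_P(w^i,r)$ is $A_P(x,r)$ plus a remainder. The remainder consists of the terms that contain $u_i$, and it contains no other reserved vector. The $L$ remainders thus have mutually orthogonal ranges, and by \eqref{modulus} their norms are at most $C$. On these arguments,
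\[
\Big\|\frac1L\sum_iA_P(w^i,r)-A_P(x,r)\Big\|\le\frac C{\sqrt L}.
\]
Apply Lemma 2 to the original queries, the averaged queries and the two outputs together. Their number does not depend on $L$. The discrepancies between the two runs obey $d_t\le C(\omega(Cd_{t-1})+L^{-1/2})$, with $C$ independent of $L$ and $P$. We can therefore fix $L$ so that the final loss changes by at most $\eta/3$, for all large $P$. The method is now fixed, and Lemma 3 transfers the result to the network with a further error $\eta/3$. \hfill$\square$

\medskip
\emph{An optimizable architecture}: It remains to choose the amplitudes. Each layer provides $\frac12\log\chi$ nats per parameter, which can be spent only at its own length scale. We distribute the output variance so that the cheapest route to the target law spends entropy at that rate. The same idea underlies power allocation in superposition codes \cite{JB}, and the role of the variance profile parallels the continuous random energy model \cite{ABM}.

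\emph{Proof of (iii)}: Choose a law $\nu$ with
\[
D(\nu)<(1-\epsilon_0)R,\qquad\int\ell\,d\nu<\En\big((1-10^{-8})R\big)+\eta/2 .
\]
By truncating and mollifying its density $\psi=d\nu/d\gamma$, adding a small constant and normalising, we may assume that $\psi$ is smooth, positive, and constant outside a compact set. Then
\[
b(\tau,x)=\partial_x\log\int\psi\big(x+\sqrt{1-\tau}\,y\big)\,d\gamma(y)
\]
is bounded and Lipschitz on $[0,1]\times\R$. We use F\"ollmer's theorem \cite{Follmer,Lehec}: the diffusion $Y_\tau$ started at $0$, with drift $b$ and unit diffusion coefficient, has $Y_1\sim\nu$ and $\frac12\int_0^1\E\,b(\tau,Y_\tau)^2d\tau=D(\nu)$.

Let $b_j=b(j/J,\cdot)/J$. The Euler scheme $\bar M_{j+1}=\bar M_j+b_j(\bar M_j)+g_j/\sqrt J$ converges to this diffusion in $L^2$. Since $R=\log\chi/(2\beta)$, we can fix $J$ so that
\[
\beta J\sum_{j<J}\E\,b_j(\bar M_j)^2<(1-\epsilon_0)\log\chi,\qquad\E\,\ell(\bar M_J)<\En\big((1-10^{-8})R\big)+\eta/2 .
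\]
The first inequality lets us choose $0=\alpha_0<\dots<\alpha_J=1$ with
\begin{equation}
\beta\,\E\,b_j(\bar M_j)^2<\frac{(1-\epsilon_0)(\alpha_{j+1}-\alpha_j)\log\chi}{J}\qquad(j<J).
\label{alloc}
\end{equation}
Give the layers $\alpha_jH<k\le\alpha_{j+1}H$ equal amplitudes whose squares sum to $1/J$, and put $Q_j=1-\chi^{-\alpha_jH}$.

Now let $H\to\infty$. By \eqref{scale}, $\xi(Q_j)\to j/J$. Hence the chain \eqref{chain} converges to the Euler scheme in $L^2$, and $M_*\to\bar M_J$. For $\alpha_j<\alpha<\alpha_{j+1}$ and $s=\chi^{-\alpha H}$, Eq.~\eqref{flat} gives
\[
\liminf_{H\to\infty}Hs^2\xi''(1-s)\ge\frac{1-\epsilon_0}{J(\alpha_{j+1}-\alpha_j)\log\chi}.
\]
Substituting $q=1-\chi^{-\alpha H}$ and applying Fatou's lemma yields
\[
\liminf_{H\to\infty}\frac1H\Big(\int_{Q_j}^{Q_{j+1}}\sqrt{\xi''}\,dq\Big)^2\ge\frac{(1-\epsilon_0)(\alpha_{j+1}-\alpha_j)\log\chi}{J}.
\]
By \eqref{alloc}, condition \eqref{afford} holds for all large $H$. For such $H$ we also have $\E\ell(M_*)<\En((1-10^{-8})R)+\eta/2$. Proposition 2 with accuracy $\eta/2$ completes the proof. \hfill$\square$

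\medskip
In summary, for wide networks of centred ReLUs trained in a random subspace, each layer adds about $0.276$ bits of capacity per parameter at large depth. Depth alone does not make this capacity accessible to first-order methods, because the plain landscape varies on a single short scale. Graded skip connections spread the variation over all scales, and the parameters can then be fixed from coarse to fine. Within the family \eqref{net}, and up to the factor $1-10^{-8}$, this solves the design problem raised in Ref.~\cite{BZL}: by part (i), no other amplitudes and no other algorithm do asymptotically better.

The restrictions matter. The width is a large power of $\Lambda$ and the readout is frozen, so the theorem does not cover networks in which every weight is trained. Centring the ReLU is what makes $\chi>1$. Part (ii) concerns numbers of steps that do not grow with $\Lambda$. The method in part (iii) is not ordinary gradient descent, and we have not shown that its number of steps is polynomial in $H$. Whether a standard optimiser with annealed weight noise can reach the same capacity is left open.

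\end{document}
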